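# When convergence implies correctness: exactness of the max-product algorithm on sparse random graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-product fixed point with unique maximizers is optimal against changes supported on trees and single cycles, but it need not give the *maximum a posteriori* (MAP) assignment. We study what the algorithm actually computes on a sparse random factor graph with a finite alphabet, bounded interactions and continuous node potentials. Our hypothesis is that the limiting fraction of nodes still changing at step $t$ decays geometrically in $t$.

We first prove an all-or-nothing theorem. With high probability, a convergent run with unique maximizers either returns the MAP assignment or errs on a constant fraction of the $N$ variables. We then exclude the second alternative for repulsive models, which include weighted max-cut, MAX-$k$-SAT and even-arity spin glasses. For these models, after $O(\log N)$ steps the pseudo-max-marginals equal the true max-marginals at all but a bounded number of nodes. The probability of converging to a wrong assignment tends to zero, and the exact MAP assignment can be found in $O(N\log N)$ operations. The result applies in regimes where correlation decay fails and where linear programming and sum-of-squares relaxations are far from tight.

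**Keywords:** MAP estimation; max-product; min-sum; max-marginals; tree consistency; random factor graphs; average-case complexity

## 1 Introduction

Many problems in estimation and combinatorial optimization ask for the most probable configuration of a distribution that factors over a graph. This problem is NP-hard in general. The max-product algorithm (Pearl, 1988) solves it on trees, and is widely used on graphs with cycles. Experience there suggests a rule of thumb: the algorithm may fail to converge, but a convergent run is seldom wrong.

Weiss (2000) justified this rule for a single cycle, and Weiss and Freeman (2001) proved a local optimality property on arbitrary graphs. Wainwright, Jaakkola and Willsky (2002) derived and strengthened these results by showing that fixed points are consistent on every embedded tree. They deduced that, on a graph of girth $g$, a max-product assignment is either optimal or wrong in at least roughly $3g/2$ places. They also remarked that most errors in decoding appear to come from non-convergence. Since wrong fixed points already exist on four nodes, an argument that treats all fixed points alike cannot explain this observation.

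Stronger guarantees have required more structure. For matchings and related problems, max-product is exact when a linear programming relaxation is tight (e.g., Bayati et al., 2008; Sanghavi, 2007; Park and Shin, 2014). Message passing can also recover strongly planted solutions (Feige et al., 2006). For random weights, decay of correlations under worst-case boundary conditions yields limiting optimal values and approximation schemes (Gamarnik et al., 2006, 2014).

Beyond these regimes, the cavity method (Mézard and Parisi, 2003) makes predictions for random graphs, and the rigorous results are asymptotic. Coja-Oghlan and Perkins (2018) showed that, under replica symmetry, true cavity marginals approximately solve the sum-product equations. Cooley et al. (2021) showed that stable message passing with finitely many message values changes few messages after a bounded time. The Mézard–Parisi formula gives the limiting free energy of a class of diluted spin glasses (OpenAI, 2026). Such statements tolerate errors at a small fraction of the nodes, so they do not identify the MAP assignment.

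This paper proves the rule of thumb in exact form for a broad class of random models. Theorem 1 applies to arbitrary bounded interactions. It shows that max-product computes the exact max-marginals of the distribution restricted to a Hamming ball of radius proportional to $N$, except near the few short cycles of the graph. Tree-plus-cycle optimality handles those cycles, and the girth bound above becomes a bound linear in $N$. Theorem 2 shows that for repulsive interactions the restriction to a ball can be dropped. We know of no earlier exactness theorem for max-product on an ensemble that has no planted solution, no correlation decay, and a linear integrality gap.

The main difficulty is that exactness requires control along paths of length $C\log N$. At that scale the graph is far from a tree, and the inputs to a path depend on the path itself. We show that all disagreements with a reference state, whether produced by the dynamics or by constrained optima, lie in one small set of edges. This set grows monotonically when variables are allowed to behave arbitrarily. Monotonicity lets us hide a logarithmic path inside a random set of linear size, where concentration estimates are available.

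Section 2 gives background, and Section 3 relates our hypothesis to a stability condition on the limiting tree. Section 4 proves Theorem 1. Section 5 proves Theorem 2 and gives examples, and Section 6 discusses what remains open.

## 2 Background

This section defines the random model and the algorithm, and records the consequences of tree consistency that we need.

### 2.1 Random factor graphs

Fix an alphabet $\mathcal X=\{0,\dots,m-1\}$ with $m\ge2$, an arity $k\ge2$ and a density $\alpha>0$. Put $d=k\alpha$ and $c=(k-1)d$. We assume $c>1$, so that there is a giant component.

The factor graph $G$ has $N$ variables and a Poisson$(\alpha N)$ number of factors. Each factor $a$ has $k$ slots, attached to independent uniform variables, and a table $\theta_a:\mathcal X^k\to[0,K]$. The tables are i.i.d., with a law invariant under permutation of the slots.

The node potentials $\theta_s:\mathcal X\to\mathbb R$ are i.i.d. and independent of the factors. We assume that $(\theta_s(j)-\theta_s(0))_{j\ge1}$ has an everywhere positive density, as it does under Gaussian or Gumbel noise.

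The distribution of interest is proportional to $\exp J(\mathbf x)$. The cost function and the log max-marginals are

$$J(\mathbf x)=\sum_s\theta_s(x_s)+\sum_a\theta_a(\mathbf x_a),\qquad P_s(x)=\max_{\mathbf x:\,x_s=x}J(\mathbf x).\tag{1}$$

Almost surely all values of $J$ are distinct, so the MAP assignment is unique. Node potentials, max-marginals and messages are normalized to have maximum zero, and equations between them hold up to additive constants.

A *node* is a variable or a factor. Distance means distance in the bipartite graph, while the *length* of a cycle is its number of factors. An event holds with high probability (w.h.p.) if its probability tends to one. It holds with overwhelming probability (w.o.p.) if it fails with probability $N^{-\omega(1)}$.

The neighborhood of a variable converges in total variation to that of the root $o$ of a random tree $\mathbb T$. In this tree each variable has Poisson$(d)$ child factors, and each factor has $k-1$ child variables.

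**Lemma 1 (Random graph estimates).** *Fix $r\ge1$ and $\eta>0$. There is $\eta'>0$ such that each of the following holds w.o.p.*

*(a) All degrees are at most $\log^2N$.*

*(b) For a given function of the marked radius-$r$ neighborhood, bounded by a constant times its size, the average over variables is within $\eta$ of the expectation on $\mathbb T$.*

*(c) At most $\eta N$ nodes and edges lie within distance $r$ of any set of at most $\eta'N$ nodes.*

*(d) Every subgraph with $e\le\eta'N$ edges and $v$ nodes satisfies $e-v\le\eta e+\sqrt N$.*

*Proof.* See Appendix A. □

We also use standard facts about short cycles (see Janson et al., 2000). For fixed $L$, the number of cycles of length at most $L$ is bounded in probability, and is zero with probability bounded away from zero. W.h.p. any two such cycles are farther apart than any given constant.

Finally, we use the Mecke formula (Last and Penrose, 2017). The expected number of tuples of distinct factors with a given property can be computed by inserting the tuple into an independent copy of $G$, and integrating the probability of the property against the Poisson intensity. The same applies to $\mathbb T$.

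### 2.2 Max-product and tree consistency

Let $\Gamma(w)$ denote the neighbors of a node $w$, with parallel edges treated separately. In the log domain, the updates are

$$M^{t+1}_{s\to a}=\theta_s+\sum_{b\in\Gamma(s)\setminus a}M^t_{b\to s},\qquad M^{t+1}_{a\to s}(x_s)=\max_{\mathbf x_{a\setminus s}}\Big[\theta_a(\mathbf x_a)+\sum_{u\in\Gamma(a)\setminus s}M^t_{u\to a}(x_u)\Big].\tag{2}$$

The directed edges on the right are the *predecessors* of the edge on the left.

The initial messages $M^0_{a\to s}$ are i.i.d. with values in $[-K,0]^{\mathcal X}$, independent of the model. The usual choice $M^0_{a\to s}=0$ is included. The messages $M^0_{s\to a}$ are computed from these by the first formula in (2), so two steps make one conventional iteration. The *pseudo-max-marginals* are $T^t_s=\theta_s+\sum_aM^t_{a\to s}$, and $\mathbf x^t$ denotes an assignment that maximizes each of them.

Consider any family of messages $M$, with pseudo-max-marginals $T_s$ and assignment $\mathbf x^*$. Call a node *consistent* if, at that node and at its neighbors, the outgoing messages are fixed by (2) and each $T_s$ has a unique maximizer. At a consistent factor, the normalized function $T_a=\theta_a+\sum_sM_{s\to a}$ has max-marginals $T_s$. It is therefore maximized only at $\mathbf x^*_a$.

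For a configuration $\mathbf y$, let $H(\mathbf y)$ be the subgraph formed by the variables with $y_s\ne x_s^*$, together with all their edges and factors. The next lemma restates for factor graphs the arguments behind Proposition 2 and Corollary 1 of Wainwright et al. (2002).

**Lemma 2 (Tree consistency).** *(a) Let $e$ be a directed edge of $H(\mathbf y)$ incident to the variable $s$. Suppose that deleting $e$ leaves its tail in a tree of consistent nodes that does not contain its head. Then, summing over that tree,*

$$\sum_w[\theta_w(\mathbf y)-\theta_w(\mathbf x^*)]\le M_e(y_s)-M_e(x_s^*).$$

*If a whole component of $H(\mathbf y)$ is a tree of consistent nodes, the corresponding sum is at most $T_s(y_s)$ for each of its variables $s$.*

*(b) If all nodes of $H(\mathbf y)$ are consistent and each component has at most one cycle, then $J(\mathbf y)\le J(\mathbf x^*)$.*

*Proof.* (a) Use induction from the leaves. At a variable, add the inequalities for the predecessors. At a factor, the maximum in (2) for $x_s^*$ is attained at $\mathbf x_a^*$, while $\mathbf y_a$ is a candidate in the maximum for $y_s$. Adding over all edges into $s$ gives the last assertion.

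(b) Cancelling messages gives

$$J(\mathbf y)-J(\mathbf x^*)=\sum_{a\in H(\mathbf y)}T_a(\mathbf y_a)-\sum_{s\in H(\mathbf y)}(|\Gamma(s)|-1)\,T_s(y_s).$$

Orient $H(\mathbf y)$ so that every node has one outgoing edge, except for one root variable in each tree component. At least $|\Gamma(s)|-1$ factors point to each variable $s$, and each satisfies $T_a(\mathbf y_a)\le T_s(y_s)\le0$. □

## 3 Max-product on the limiting tree

This section states our hypothesis and extracts from it an estimate on how far a perturbation can travel along a path.

### 3.1 The convergence assumption

Run the updates on $\mathbb T$. Let $p_t$ be the probability that $T_o^{t'}\ne T_o^t$ for some $t'>t$.

**Assumption 1 (Geometric convergence).** There is a constant $C$ such that $p_t\le Ce^{-t/C}$ for all $t$.

By Lemma 1(b), this says that the limiting fraction of variables of $G$ whose pseudo-max-marginal changes at step $t$ decays geometrically. The assumption concerns one initialization, and only times that stay fixed as $N\to\infty$.

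Under Assumption 1, every message on $\mathbb T$ is eventually constant. The law $\pi$ of the limit $T_o^\infty$ is a *distributional fixed point*. That is, if $g_2,\dots,g_k$ are independent with law $\pi$ and

$$u(x)=\max_{x_2,\dots,x_k}\Big[\theta_a(x,x_2,\dots,x_k)+\sum_{j\ge2}g_j(x_j)\Big],\tag{3}$$

then $\theta_s$ plus a Poisson$(d)$ number of independent copies of $u$ has law $\pi$. Every such law has an everywhere positive density, because $\theta_s$ does.

### 3.2 Chains and stability

A *chain* with $n$ factors is a function

$$Q(\mathbf z)=\sum_{i=0}^nf_i(z_i)+\sum_{i=1}^n\phi_i(z_{i-1},z_i),\qquad 0\le\phi_i\le K.$$

Let $W(x,x')$ be its maximum subject to $z_0=x$ and $z_n=x'$. A configuration that attains $W$ for its own endpoints is *endpoint-optimal*.

The chain is *separable* if $W$ is a function of $x$ plus a function of $x'$. In that case, the message leaving one end does not depend on the message entering the other. This is the memory-loss property of max-plus matrix products (Mairesse, 1997). Separability does not depend on $f_0$ or $f_n$, and a chain with a separable subchain is separable.

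In a *$\pi$-chain*, the $f_i$ are independent with law $\pi$, and the $\phi_i$ are independent copies of

$$\phi(x,x')=\max_{x_3,\dots,x_k}\Big[\theta_a(x,x',x_3,\dots,x_k)+\sum_{j\ge3}g_j(x_j)\Big].\tag{4}$$

Let $q_n$ be the probability that a $\pi$-chain with $n$ factors is not separable. Then $q_{n+n'}\le q_nq_{n'}$, so the limit $\lambda(\pi)=c\lim_n q_n^{1/n}$ exists. The condition $\lambda(\pi)<1$ is a zero-temperature stability condition of the kind introduced by de Almeida and Thouless (1978). Morone et al. (2014) studied the corresponding probabilities for Ising chains.

**Proposition 1 (Convergence and stability).** *Under Assumption 1, the limit law satisfies $\lambda(\pi)<1$. Conversely, if a distributional fixed point satisfies $\lambda(\pi)<1$, then Assumption 1 holds for initial messages distributed as in (3).*

*Proof.* See Appendix B. □

To compare costs, we need a quantitative version of separability. Define

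$$\mu(Q)=\min_{\mathbf z,\mathbf z'}\Big[2\max Q-Q(\mathbf z)-Q(\mathbf z')+\#\{i:z_i=z_i'\}\Big],$$

and call the chain *soft* if $\mu(Q)\le8K+2$.

**Lemma 3 (Soft chains).** *Let $n\ge2$.*

*(a) If two endpoint-optimal configurations differ at every interior position, then the chain is soft.*

*(b) A chain that is not soft is separable.*

*(c) If $\lambda(\pi)<1$, then a $\pi$-chain with $n$ factors is soft with probability $o(c^{-n})$.*

*Proof.* See Appendix C. □

## 4 Max-product on graphs with cycles

Assumption 1 is in force throughout this section. We state the main result and its consequences first. Subsections 4.2 to 4.4 develop the tools, and Subsection 4.5 completes the proof.

### 4.1 Main result and consequences

Write $d_H$ for Hamming distance. Given $\delta>0$ and a time $\tau$, let

$$\mathcal B=\{\mathbf x:\ d_H(\mathbf x,\mathbf x^\tau)\le3\delta N\}.$$

Let $P_s^{\mathcal B}$ be the max-marginals of $J$ restricted to $\mathcal B$, and let $\widehat{\mathbf x}^{\mathcal B}$ be the maximizer of $J$ over $\mathcal B$. Let $\mathcal E_L$ be the set of variables within distance $2L+1$ of a cycle of length at most $L$. For fixed $L$, its size is bounded in probability.

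**Theorem 1 (Exactness in a ball of linear radius).** *Fix $\delta>0$ sufficiently small, and then $\tau$ sufficiently large. There is a constant $C$ with the following property. For every $\epsilon>0$ there is $L$ such that, for large $N$, with probability at least $1-\epsilon$,*

$$T_s^t=P_s^{\mathcal B}\qquad\text{for all } t\ge C\log N\text{ and all } s\notin\mathcal E_L.\tag{5}$$

*Moreover, given that $G$ has no cycle of length at most $L$, with probability at least $1-\epsilon$ equation (5) holds at every variable and all messages are constant from time $C\log N$ on.*

Say that max-product *returns* an assignment if the messages converge and each limiting pseudo-max-marginal is maximized only at that assignment.

**Corollary 1 (All or nothing).** *(a) W.h.p., if max-product returns an assignment, then it returns $\widehat{\mathbf x}^{\mathcal B}$. This configuration either is the MAP assignment or differs from it in at least $2\delta N$ places.*

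*(b) Max-product returns an assignment within $C\log N$ steps with probability bounded away from zero.*

*(c) W.h.p., $\widehat{\mathbf x}^{\mathcal B}$ can be computed in $O(N\log N)$ arithmetic operations.*

*Proof.* (a) By Proposition 2 below, w.h.p. $d_H(\widehat{\mathbf x}^{\mathcal B},\mathbf x^\tau)<\delta N$. On the event (5), a returned assignment agrees with $\widehat{\mathbf x}^{\mathcal B}$ outside $\mathcal E_L$, and hence lies in $\mathcal B$. W.h.p. the subgraph formed by $\mathcal E_L$ and its factors has at most one cycle per component. By Lemma 2(b), the returned assignment is then at least as good as $\widehat{\mathbf x}^{\mathcal B}$, so the two coincide. Since $\epsilon$ is arbitrary, the first claim follows. A different MAP assignment lies outside $\mathcal B$, which gives the second.

(b) Use the last assertion of Theorem 1, and note that each $P_s^{\mathcal B}$ has a unique maximizer.

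(c) Run $C\log N$ steps, and take $L=\lfloor\log\log\log N\rfloor$. Breadth-first search finds $\mathcal E_L$ in expected time $Nc^{O(L)}=o(N\log N)$. Fix every other variable at the maximizer of its pseudo-max-marginal. W.h.p. the remaining components have at most one cycle each, and dynamic programming solves them. □

### 4.2 Supported sets

Fix a *reference time* $\tau$, and write $M$, $T$ and $\mathbf x^*$ for the quantities at that time.

A *block* is a path $(a_0,s_1,a_1,\dots,s_R,a_R)$, where $R$ is chosen below. Its *side edges* are the directed edges that enter an interior node and do not lie on the path. A block defines a chain on its $R$ variables. The function $f_i$ is $\theta_{s_i}$ plus the side messages into $s_i$, and $\phi_i$ is given by (4) with the side messages into $a_i$.

Given a time $t_0\le\tau$, call the block *open* if its chain is soft or some side message varies during the times $t_0,\dots,\tau$. Otherwise it is *closed*.

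By Proposition 1, Lemma 3(c) and Assumption 1, we can fix $R\ge3$ and then $t_0$ so that, for every $\tau\ge t_0$, each of the following events has probability less than $(8c^R)^{-1}$:

- a block with independent side trees, generated as in $\mathbb T$, is open;
- a chain on $R$ variables, built from the law of $T_o^\tau$ in place of $\pi$, is soft.

Fix $\gamma\in(0,1)$ with $(8c^R)^\gamma\le2$. Among $h$ independent events of either kind, the probability that all but at most $\gamma h$ occur is at most

$$2^h(8c^R)^{-(1-\gamma)h}\le(2c^R)^{-h}.\tag{6}$$

From now on, $C$ denotes constants that depend only on the model, the initial law and these choices.

An *$h$-walk* is a non-backtracking walk of $2Rh$ edges that starts at a factor. It is *permeable* if it intersects itself, or if at most $\gamma h$ of its $h$ blocks are closed. In $\mathbb T$, the expected number of $h$-walks from a factor is at most $2c^{Rh}$, and the blocks of a walk are independent. Hence, for fixed $h$ and $\tau$, w.o.p.

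$$\#\{\text{edges whose factor starts a permeable }h\text{-walk}\}\le C2^{-h}N.\tag{7}$$

The following definition describes sets of edges that could carry a disagreement with the reference state, when the nodes of $B$ may behave arbitrarily.

**Definition 1.** Let $B$ be a set of nodes. A set $A$ of directed edges is *$B$-supported* if:

- (S1) every edge of $A$ whose tail is outside $B$ has a predecessor in $A$;
- (S2) a block is open whenever it avoids $B$, has no side edge in $A$, and has all its edges, directed from one end to the other, in $A$.

The property is preserved when $B$ grows. It is also preserved under unions. Indeed, the last edge of a block as in (S2) lies in one of the sets, and (S1) then forces the whole block into that set.

Let $\delta_0$ be the value of $\eta'$ in Lemma 1(d) for $\eta=\gamma':=\gamma/(252R)$. Call $A$ *small* if $|A|\le\delta_0N$.

The *graph* of $A$ is obtained by forgetting directions. Its *core* is what remains after repeatedly deleting nodes outside $B$ of degree at most one. By (S1), every component has a nonempty core, and this core is connected. A *junction* is a core node that lies in $B$ or has core degree at least three. Two observations will be used repeatedly.

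**(O1)** *An edge outside the core belongs to $A$ only in the direction away from the core. A block of non-core nodes on a path leading away from the core is open.*

An edge pointing toward the core would, by (S1), have an infinite sequence of predecessors in a finite tree. The second statement then follows from (S2).

**(O2)** *An $h$-walk in the core that is a path and meets $n$ junctions has at most $3n+1$ closed blocks.*

At most $2n$ blocks contain a junction, and the others form at most $n+1$ runs. Within a run, no side edge is in $A$, by (O1). By (S1), the edges of the run that lie in $A$ in the forward direction form an initial segment, and those in the backward direction form a final segment. These segments cover the run, so (S2) applies to all but one of its blocks.

The next lemma uses the sparsity of small subgraphs, in the spirit of expander arguments for decoding (Sipser and Spielman, 1996).

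**Lemma 4 (Size of supported sets).** *(a) Fix $h\ge2/\gamma$. W.o.p., for every $B$, the core of every small $B$-supported set has at most $C(h|B|+2^{-h}N)$ edges.*

*(b) For every $\eta>0$ there is $\eta'>0$, independent of $\tau$, such that w.o.p. every small $B$-supported set with $|B|\le\eta'N$ has at most $\eta N$ elements.*

*Proof.* (a) Let the core have $e$ edges. We may assume $e\ge Ch(|B|+\sqrt N)$ for a large $C$. All leaves of the core lie in $B$, so Lemma 1(d) gives

$$\sum_{w:\,\deg w\ge3}(\deg w-2)\le2\gamma'e+2\sqrt N+|B|.$$

The degrees of the junctions therefore sum to at most $6\gamma'e+6\sqrt N+5|B|\le7\gamma'e$.

Start a non-backtracking random walk on a uniform core edge, directed away from its factor, and reflect the walk at leaves. Each of its first $2Rh$ edges is uniformly distributed. It meets a leaf with probability at most $(2Rh+1)|B|/e\le1/4$. The expected number of junctions that it meets is at most $21\gamma'Rh$.

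With probability at least $1/4$, the walk thus meets no leaf and at most $42\gamma'Rh$ junctions. It is then permeable by (O2), since $126\gamma'Rh+1\le\gamma h$. Hence $e/4$ is bounded by (7).

(b) By (O1), if an edge of $A$ is more than $2Rh+2$ steps from the core, then the walk from its factor toward the core is a permeable $h$-walk. Choose $h$ so that (7) leaves at most $\eta N/2$ such edges. The other edges lie within a bounded distance of the core. By part (a) with a larger $h$, the core is an arbitrarily small fraction of $G$ when $\eta'$ is small. Lemma 1(c) completes the proof. □

Let $A(B)$ be the union of all small $B$-supported sets. It is increasing in $B$. By Lemma 4(b), closure under unions and Lemma 1(c), there is $\eta_0>0$ such that w.o.p. the following holds:

**(U)** *Whenever $|B|\le\eta_0N$, the set $A(B)$ is $B$-supported, has at most $\delta_0N/3$ elements, and contains every edge with tail in $B$.*

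Finally, let $B_0$ consist of the nodes that are not consistent at time $\tau$, together with the nodes within distance one of a cycle of length at most $L$. W.o.p. $|B_0|\le b(\tau)N$, where $b(\tau)\to0$ as $\tau\to\infty$. The fixed integer $L$ contributes only $o(N)$ nodes, so it affects none of our constants.

### 4.3 Configurations near the reference assignment

We now show that optimal configurations give rise to supported sets. For a block of consistent nodes with chain $Q$, cancelling messages gives, up to a constant,

$$Q(\mathbf z)+M_{a_0\to s_1}(z_1)+M_{a_R\to s_R}(z_R)=T_{s_1}(z_1)+\sum_{i=1}^{R-1}\big[T_{a_i}(z_i,z_{i+1})-T_{s_i}(z_i)\big].\tag{8}$$

Here $T_{a_i}$ has been maximized over its other arguments. Each term on the right is nonpositive and vanishes at $\mathbf x^*$. Thus $\mathbf x^*$ is endpoint-optimal, and $Q(\mathbf x^*)\ge\max Q-2K$.

Let $B\supseteq B_0$. A *$B$-obstacle* for $\mathbf y$ is a subtree $O$ of $H(\mathbf y)$ that avoids $B$ and has one of two forms:

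1. $O$ is a component of $H(\mathbf y)$.
2. $O$ is a closed block with trees hanging from its interior nodes, and $O$ contains every edge of $H(\mathbf y)$ at its nodes other than $a_0$ and $a_R$.

To *reset* a set of variables is to give them their values in $\mathbf x^*$.

**Lemma 5 (Obstacles).** *(a) Resetting an obstacle of the first form increases $J$ by at least $-T_s(y_s)>0$, for each of its variables $s$. Resetting one of the second form increases $J$ by at least $1$.*

*(b) If $\mathbf y$ has no $B$-obstacle, then the edges of $H(\mathbf y)$ form the graph of a $B$-supported set, and the isolated variables of $H(\mathbf y)$ lie in $B$.*

*Proof.* (a) The first statement is Lemma 2(a). For the second, apply Lemma 2(a) to the hanging trees and allow a loss of $K$ at each end factor. The increase is at least $Q(\mathbf x^*)-Q(\mathbf y)-2K$. Since $\mathbf x^*$ and $\mathbf y$ differ along the whole block,

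$$8K+2<\mu(Q)\le4K+Q(\mathbf x^*)-Q(\mathbf y).$$

(b) Let $A$ contain each directed edge of $H(\mathbf y)$, unless deleting it leaves its tail in a tree that avoids both $B$ and its head. Then (S1) holds. An edge missing from $A$ in both directions would lie in an obstacle of the first form, as would an isolated variable outside $B$. A violation of (S2) would give an obstacle of the second form. □

**Proposition 2 (A gap around the reference).** *Fix $\delta>0$ sufficiently small, and then $\tau$ sufficiently large. There is $\epsilon_0>0$ such that w.o.p.:*

*(a) if $d_H(\mathbf y,\mathbf x^*)\le4\delta N$, then $H(\mathbf y)$ has at most $\delta_0N/2$ edges;*

*(b) if $\delta N\le d_H(\mathbf y,\mathbf x^*)\le4\delta N$, then resetting some variables of $\mathbf y$ increases $J$ by at least $\epsilon_0N$.*

*Proof.* Part (a) follows from Lemma 1(c), for every $\tau$.

For (b), take $\eta'\le\delta/3$ from Lemma 4(b) with $\eta=\delta/3$, and take $\tau$ with $b(\tau)\le\eta'/3$. Choose $g\in(0,1]$ so that w.o.p. at most $\eta'N/3$ variables have the two largest values of $T_s$ within $g$ of each other. Let $B_1$ consist of these variables and $B_0$.

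Among the inclusion-minimal $B_1$-obstacles, take a maximal disjoint family, with $n$ members. An obstacle contains every factor of its variables, so the gains from resetting these members add up to at least $gn$.

Form $B$ by adding to $B_1$ one node of each member of the first form, and the block of each member of the second form. We claim that there is no $B$-obstacle. Otherwise there is a minimal $B_1$-obstacle $O'$ that avoids $B$, and it meets some member $O$. Since $O'$ is connected and avoids the added nodes, it is properly contained in $O$. This contradicts the minimality of $O$.

If $(2R+1)n\le\eta'N/3$, then $|B|\le\eta'N$. Lemmas 5(b) and 4(b) would then give $d_H(\mathbf y,\mathbf x^*)\le2\delta N/3$, which is false. So we may take $\epsilon_0=g\eta'/(6R+3)$. □

### 4.4 Screening

In this subsection, the reference quantities are computed in a graph $G'$ with the same law as $G$. Let $\Sigma$ be a list of variables, called *terminals*, at which further factors will be attached. Put $D=t_0+3$, and let $B_\Sigma$ consist of $B_0$ and all nodes within distance $D$ of $\Sigma$.

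Given an integer $h_1$, put $r=D+2Rh_1+3$. A terminal $v$ is *regular* if:

1. its radius-$r$ neighborhood is a tree that avoids $B_0$;
2. no other entry of $\Sigma$ is within distance $2r+1$;
3. no permeable $h_1$-walk starts within distance $D+2$.

It is *screened* if it is regular and its component $\mathcal C_v$ in the graph of $A(B_\Sigma)$ lies within distance $r-1$ of $v$. For an isolated variable we put $\mathcal C_v=\{v\}$.

**Lemma 6 (Most terminals are screened).** *Let $\zeta>0$. Fix $h_1$ sufficiently large, and then $\tau$ sufficiently large. W.o.p. $G'$ has the following property. If $\Sigma$ consists of at most $\log^2N$ independent uniform variables, then any $j$ specified entries are all unscreened with probability at most $\zeta^j+N^{-\omega(1)}$.*

*Proof.* Extend $\Sigma$ to a list $\Sigma^+$ of $\lceil\varrho N\rceil$ independent uniform variables, where $\varrho=c^{-2r}$. By monotonicity, an entry that is screened for $\Sigma^+$ is screened for $\Sigma$. By exchangeability, it suffices to show that w.o.p. at most a fraction $\zeta$ of $\Sigma^+$ is unscreened.

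Conditions 2 and 3 fail for a given entry with probability at most $Cc^{-r}+C2^{-h_1}$. Once $h_1$ is fixed, Lemma 1(c) makes the failure probability of condition 1 arbitrarily small for large $\tau$. We may also assume $b(\tau)\le\varrho$.

Changing one entry alters $|B_{\Sigma^+}|$ and the number of regular entries by at most a power of $\log N$. By the bounded differences inequality (McDiarmid, 1989), w.o.p. at most a fraction $\zeta/2$ of the entries are irregular, and $|B_{\Sigma^+}|\le C\varrho N\le\eta_0N$. By (U) and Lemma 4(a) with $h=\lceil\log_2(1/\varrho)\rceil$, the core of $A(B_{\Sigma^+})$ has at most $Ch_1\varrho N$ edges.

Let $v$ be regular but unscreened. Its radius-$D$ neighborhood lies in the core. Some core edge leaves this neighborhood, since otherwise a path in $\mathcal C_v$ out to distance $r$ would violate condition 3, by (O1).

Follow that edge within the core to a factor at distance $D+1$ or $D+2$ from $v$. Every outward walk from this factor in the core can be continued to distance $r$, because it meets no node of $B_{\Sigma^+}$. By condition 3 and (O2), each such continuation passes more than $(\gamma h_1-1)/3$ nodes of core degree at least three before its last edge. A uniformly random continuation therefore follows any given route with probability at most $2^{-(\gamma h_1-1)/3}$. It follows that at least $2^{(\gamma h_1-1)/3}$ core edges lie within distance $r$ of $v$.

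These neighborhoods are disjoint for distinct regular entries. The fraction of entries that are regular but unscreened is thus at most $Ch_12^{-\gamma h_1/3}$, which is below $\zeta/2$ for large $h_1$. □

Call $G'$ *good* if it satisfies Lemma 1(a), property (U), Proposition 2(a), Lemma 6, the bound $|B_0|\le\eta_0N/2$, and one further condition. That condition is that a chain on $R$ variables built from the empirical law of the $T_v$ is soft with probability at most $(8c^R)^{-1}$. Softness is a closed condition, and the empirical law converges weakly by Lemma 1(b). Hence $G'$ is good w.o.p.

**Lemma 7 (Effect of screening).** *Let $G'$ be good, let $|\Sigma|\le\log^2N$, and let $v$ be screened.*

*(a) Add to $G'$ any factors whose variables all lie in $\Sigma$, and run max-product with the same initial factor-to-variable messages on $G'$. At every time $t\ge\tau$, the messages into $v$ along edges of $G'$ equal the reference messages.*

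*(b) The same holds for any family of messages on $G'$ that is fixed by (2) at all nodes outside $B_0\cup\Sigma$ and differs from $M$ on at most $\delta_0N$ edges.*

*(c) Suppose that $d_H(\mathbf y,\mathbf x^*)\le4\delta N$ and that $\mathbf y$ has no $B_\Sigma$-obstacle. For each $z\in\mathcal X$, we can change $\mathbf y$ within $\mathcal C_v$ so that $v$ takes the value $z$ and the cost function of $G'$ increases by at least $T_v(z)-T_v(y_v)$.*

*Proof.* (a) Say that an edge of $G'$ *disagrees* at time $t$ if its message in the enlarged graph differs from its message in $G'$ at time $\min(t,\tau)$. If its tail is outside $B_\Sigma$, this requires both $t>t_0$ and a predecessor that disagrees at time $t-1$.

Order the edges by their first time of disagreement. Every initial segment of this order satisfies (S1). To check (S2), consider a block as in that condition, whose last edge first disagrees at time $t$. No side edge has disagreed before $t$, so the disagreement has passed along the block at consecutive times, all later than $t_0$. If the block were closed, its side messages would be constant during those times and its chain would be separable. The last edge would then agree. So the block is open.

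Each initial segment is therefore $B_\Sigma$-supported. If one segment lies in $A(B_\Sigma)$, then by (U) the next is small, and so it also lies in $A(B_\Sigma)$. By induction, $A(B_\Sigma)$ contains every edge that ever disagrees.

The tree $\mathcal C_v$ has no node of $B_\Sigma$ beyond distance $D$ from $v$. By (S1), no edge directed from distance $D+1$ to distance $D$ lies in $A(B_\Sigma)$. These edges never disagree. The nodes within distance $D$ are consistent, so by induction on time no edge directed toward $v$ in that neighborhood disagrees either.

(b) The edges on which the family differs from $M$ form a small set. It satisfies (S1) by the update equations, and (S2) by Lemma 3(b). Hence it lies in $A(B_\Sigma)$, and we conclude as in (a), working inward from distance $D+1$.

(c) By Lemma 5(b), the edges of $H(\mathbf y)$ lie in the graph of $A(B_\Sigma)$. Every component of $H(\mathbf y)$ that meets $\mathcal C_v$ is therefore a subtree of $\mathcal C_v$. Reset these components. By Lemma 2(a), this gains at least $-T_v(y_v)$. All variables in or adjacent to $\mathcal C_v$ now agree with $\mathbf x^*$.

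It remains to treat $z\ne x_v^*$. Start from $\mathbf x^*$, give $v$ the value $z$, and work outward. At each factor below a changed variable, choose a maximizer of $T_a$ given that variable. Let $H_z$ be the resulting disagreement graph.

By (8), this configuration is endpoint-optimal on each block along an outward path of $H_z$. The same is true of $\mathbf x^*$, so these blocks are open by Lemma 3(a). By condition 3, the construction stops before distance $r$. The outward edges of $H_z$ form a small $B_\Sigma$-supported set, so $H_z\subseteq\mathcal C_v$.

We may therefore make the same change to the reset configuration. Every step in the proof of Lemma 2(a) is then an equality, so the cost changes by exactly $T_v(z)$. □

We next count the paths in $G$ that can carry a disagreement. A *probe* is either a path or a *lasso*, meaning a path with one extra edge from its last node to an earlier node.

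Given a probe, let $G'$ be $G$ without the factors of the probe. Let $\Sigma$ list the variables of the path, together with one entry for each unused slot of its factors. Divide the path into blocks, starting at its second factor. The terminals of a block are its $R$ variables and the entries for the unused slots of its interior factors.

A block is *sealed* if its interior does not meet the extra edge, all its terminals are screened, and the chain formed from its tables and the functions $T_v$ of $G'$ is not soft. The probe is *$h$-live* if $G'$ is not good or none of its first $h$ blocks is sealed.

Fix $\zeta$ in Lemma 6 so that $2^{kR}\zeta^\gamma\le(2c^R)^{-1}$.

**Lemma 8 (Live probes are rare).** *Let $n=O(\log N)$. The expected numbers of $h$-live paths and $h$-live lassos with $n$ factors are at most*

$$CNc^n(2c^R)^{-h}+o(N^{-1})\qquad\text{and}\qquad Cnc^n(2c^R)^{-h}+o(N^{-1}),$$

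*respectively. The same bounds hold conditionally on the absence of cycles up to any fixed length.*

*Proof.* Apply the Mecke formula. The total intensity is at most $CNc^n$ for paths and $Cnc^n$ for lassos. For an upper bound, we may take the entries of $\Sigma$ to be independent and uniform, and independent of $G'$.

Condition on a good $G'$. The chains of the blocks are then independent. By (6), the probability that at most $\gamma h$ of them fail to be soft is at most $(2c^R)^{-h}$. Otherwise, a live probe has at least $\gamma h-2$ unscreened entries among the at most $kRh$ terminals of these blocks. By Lemma 6, this has probability at most $2^{kRh}\zeta^{\gamma h-2}+N^{-\omega(1)}$, which gives the bounds.

If $G$ has no cycle up to a given length, then neither has $G'$. Our estimate holds for each good $G'$, so the probability of that event factors out. This proves the last assertion. □

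### 4.5 Proof of Theorem 1

Take $\tau$ large enough for Proposition 2 and Lemma 8. We also require $p_\tau\le\delta/2$, and that on $\mathbb T$ the expected number of directed edges at $o$ whose message changes after time $\tau$ be less than $\delta_0/4$. Put $n_*=\lceil2R\log_2N\rceil$. Fix $L\ge2$, and call cycles of length at most $L$ *short*.

We work on the event that Lemma 1(a) and Proposition 2 hold in $G$ and that the short cycles are disjoint.

A *modified problem* is obtained by deleting at most $\log^3N$ factors, fixing at most $\log^3N$ variables, and maximizing over $\mathcal B$. Every optimizer $\mathbf y$ of a modified problem satisfies

$$d_H(\mathbf y,\mathbf x^\tau)\le1.1\,\delta N.\tag{9}$$

Otherwise we could reset the fixed variables, apply Proposition 2(b), and restore them. The result would lie in $\mathcal B$ and would gain $\epsilon_0N-o(N)$.

For a probe with $O(\log N)$ factors, the reference quantities of $G$ and $G'$ differ in $o(N)$ places. Suppose that each deleted factor and each fixed variable belongs to the probe or lies within distance two of $\Sigma$ in $G'$. Resetting a $B_\Sigma$-obstacle would then improve $\mathbf y$, and by (9) would keep it in $\mathcal B$. So there is no such obstacle, and Lemma 7(c) applies to $\mathbf y$.

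Following the cavity method, define $\widehat M_{s\to a}$ to be the max-marginal of $s$ over $\mathcal B$ after deleting $a$. Define $\widehat M_{a\to s}$ from these by (2). Let $F$ be the set of variables at which either $\widehat M$ violates (2), or $P_s^{\mathcal B}\ne\theta_s+\sum_a\widehat M_{a\to s}$.

**Step 1: the equations fail only at short cycles.** We show that every variable of $F$ is adjacent to a factor on a short cycle, except with probability

$$C\sum_{n>L}n2^{-n/R}+o(1).\tag{10}$$

Suppose that $s\in F$ is not adjacent to such a factor. Then the other slots of its factors hold distinct variables, which form a set $U$. Delete the factors at $s$, and fix $x_s$ and $\mathbf x_U$. By (9), the optimal value has the form $\theta_s(x_s)+\Phi(\mathbf x_U)$.

If $\Phi$ were a sum of functions of single variables, the model induced on $s$ and $U$ would be a tree model, and $s$ would not be in $F$. So $\Phi$ has a nonzero mixed second difference in two coordinates $u,u'$. Thus there are two settings of $\mathbf x_U$, differing only at $u$ and $u'$, whose total value strictly decreases when their values at $u$ are exchanged. Let $\mathbf y,\mathbf y'$ be optimizers for these settings, with the same value at $s$.

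Some path through undeleted factors joins $u$ to $u'$ and uses only variables at which $\mathbf y$ and $\mathbf y'$ differ. Otherwise, exchange the two configurations on the component of $u$ in their difference set. This preserves their total value, and by (9) it keeps both in $\mathcal B$, a contradiction.

Prefix this path by $s$ and the factor $b$ that joins $s$ to $u$. Close it by the edge from $u'$ to $b$ if that edge exists, and otherwise through the factor joining $u'$ to $s$. We obtain a lasso with $n>L$ factors. If $n>n_*$, keep only the initial path with $n_*$ factors, and set $n=n_*$.

We claim that this probe is $h$-live for $h=\lfloor(n-3)/R\rfloor$. Suppose that $G'$ is good and one of these blocks is sealed. Its terminals are far in $G'$ from all other entries of $\Sigma$. Their sets $\mathcal C_v$ are therefore far apart, and contain no fixed variable or deleted factor.

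By Lemma 7(c), we can move these terminals to any values, gaining at least the corresponding differences of the $T_v$, without leaving $\mathcal B$. Hence both $\mathbf y$ and $\mathbf y'$ are endpoint-optimal for the chain of the block. They differ at all of its variables, so the chain is soft by Lemma 3(a). This contradiction proves the claim. Lemma 8 now gives (10), because $N2^{-n_*/R}\le N^{-1}$.

**Step 2: the cavity messages are close to the reference.** We show that w.h.p. $\widehat M$ differs from $M^\tau$ on at most $\delta_0N/2$ directed edges.

Take a probe consisting of a single factor $a$, and use a later reference time $\tau'$ in $G'$. Since $p_\tau\le\delta/2$, w.h.p. $d_H(\mathbf x^\tau,\mathbf x^{\tau'})\le\delta N$. The argument following (9) therefore also applies with this reference.

Suppose that $s\in\Gamma(a)$ is screened. Apply Lemma 7(c) to the optimizer with $a$ deleted and $x_s=x$. This gives

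$$\widehat M_{s\to a}(z)-\widehat M_{s\to a}(x)\ge T_s(z)-T_s(x)\qquad\text{for all }x,z.$$

Hence $\widehat M_{s\to a}=T_s$. This function is the message $M^{\tau'+1}_{s\to a}$ of $G$, unless a bounded neighborhood of $s$ contains a cycle.

Apply the Mecke formula and Lemma 6, now with an arbitrarily small $\zeta$. For large $\tau'$, the expected fraction of edges with $\widehat M_{s\to a}\ne M^{\tau'+1}_{s\to a}$ is arbitrarily small. The same follows for the edges with $\widehat M_{a\to s}\ne M^{\tau'+2}_{a\to s}$. By the choice of $\tau$, w.h.p. at most $\delta_0N/4$ messages change between times $\tau$ and $\tau'+2$. Markov's inequality completes the step.

**Step 3: the algorithm reaches the cavity messages.** Assume the conclusions of Steps 1 and 2. Let $t\ge\tau+2n_*+4$, and suppose that $M_e^t\ne\widehat M_e$.

If the tail of $e$ is not in $F$, then some predecessor differs from $\widehat M$ at time $t-1$. Starting from the tail of $e$, trace such predecessors backward until one of the following happens:

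1. We reach a node that is in $F$ or on a short cycle. We then continue by at most one edge to that cycle and go around it, obtaining a lasso.
2. The next node has already been visited, which also gives a lasso.
3. We have traced a path with $n_*$ factors.

Let the resulting probe have $n$ factors. Every short cycle either is part of the probe or survives in $G'$, so $F\subseteq B_0\cup\Sigma$. If $G'$ is good, then Lemma 7(a) applies to the algorithm and, by Step 2, Lemma 7(b) applies to $\widehat M$.

Suppose that a block in the traced part is sealed. Its path variables are outside $F$ by construction. Its other terminals are outside $F$ because they avoid $B_0$ and occur only once in $\Sigma$. Both families of messages thus present the block with the same inputs $T_v$, at all the relevant times. The chain is separable, so both families send the same message out of the block toward $e$. This contradicts the construction.

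The probe is therefore $h$-live with $h=\lfloor(n-L-2)/R\rfloor$, whenever this number is positive. Let $L'>L+R+2$. By Lemma 8, outside an event of probability

$$C_L\sum_{n>L'}n2^{-n/R}+o(1),\tag{11}$$

the probe must be a lasso with at most $L'$ factors. This event does not depend on $e$ or $t$.

Consequently, a variable outside $\mathcal E_{L'}$ receives the messages $\widehat M$ and is not in $F$. It satisfies $T_s^t=P_s^{\mathcal B}$. Choose $L$ to make (10) small, and then $L'$ to make (11) small. This proves (5), with $L'$ in place of $L$.

Finally, condition on the absence of cycles of length at most $L'$. This event has probability bounded away from zero, and the bounds (10) and (11) persist by Lemma 8. The set $F$ is now empty, and no lasso has at most $L'$ factors. Hence $M^t=\widehat M$ on every edge. □

## 5 Global optimality for repulsive models

Theorem 1 leaves open whether a better configuration exists far from $\mathbf x^\tau$. This section rules that out under the convexity condition behind the interpolation method of Franz and Leone (2003) and Panchenko and Talagrand (2004).

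### 5.1 Repulsive interactions

**Definition 2.** The model is *repulsive* if the following holds for every finite set $\Omega$ and every $f:\Omega\to\mathbb R$. When $\sigma_1,\dots,\sigma_k$ are independent with law $\nu$ on $\mathcal X^\Omega$, the quantity

$$\mathbb E\max_{\omega\in\Omega}\big[f(\omega)+\theta_a(\sigma_1(\omega),\dots,\sigma_k(\omega))\big]$$

is a concave function of $\nu$.

**Example 1 (Standard repulsive models).** The following interactions are repulsive, with arbitrary bounded nonnegative random weights independent of the signs:

- antiferromagnetic Potts interactions, including max-cut;
- $k$-SAT clauses with uniform signs;
- parity checks of even arity with uniform signs.

We recall the usual verification. Replace the maximum by $\beta^{-1}\log\sum_\omega e^{\beta[\cdot]}$, and write $e^{\beta\theta_a}$ as a multiple of $1-\varphi$ with $|\varphi|<1$. Expanding the logarithm shows that it suffices for $\mathbb E\prod_{l\le n}\varphi(\sigma_1^l,\dots,\sigma_k^l)$ to be convex in the common law $\nu$ of the $\sigma_i\in\mathcal X^n$, for every $n$. In the three cases, with binary variables written as $\pm1$, this expectation is a nonnegative multiple of

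$$\sum_\sigma\nu(\sigma)^2,\qquad\big(\nu(+\cdots+)+\nu(-\cdots-)\big)^k,\qquad\Big(\sum_\sigma\nu(\sigma)\prod_l\sigma^l\Big)^k.$$

Each is convex. Now let $\beta\to\infty$. □

### 5.2 Exactness of max-product

**Theorem 2 (Convergence implies correctness).** *Consider a repulsive model that satisfies Assumption 1. There is a constant $C$ for which the following hold.*

*(a) For every $\epsilon>0$ there is $L$ such that, for large $N$, with probability at least $1-\epsilon$ we have $T_s^t=P_s$ for all $t\ge C\log N$ and all $s\notin\mathcal E_L$.*

*(b) The probability that max-product returns an assignment other than the MAP assignment tends to zero. The probability that it returns the MAP assignment within $C\log N$ steps is bounded away from zero.*

*(c) W.h.p., the exact MAP assignment can be computed in $O(N\log N)$ arithmetic operations.*

By Proposition 1, these conclusions hold whenever some distributional fixed point has $\lambda(\pi)<1$, provided the initial messages are sampled from (3).

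*Proof.* We show that, for some $\epsilon_0>0$, w.h.p.

$$J(\mathbf x)\le\max J-\epsilon_0N/4\qquad\text{for all }\mathbf x\notin\mathcal B.\tag{12}$$

This is a form of the essential uniqueness property of Aldous (2001). To see that it suffices, let $\mathbf y$ attain $P_s(x)$. Giving $s$ its MAP value produces a configuration within $2K|\Gamma(s)|$ of optimal. By (12) and Proposition 2(b), that configuration is within distance $\delta N$ of $\mathbf x^\tau$, so $\mathbf y\in\mathcal B$. Thus $P_s=P_s^{\mathcal B}$ for all $s$, and Theorem 1 and Corollary 1 give all three claims.

*The interpolating models.* For $\xi\in[0,1]$, let $G_\xi$ have Poisson$(\xi\alpha N)$ factors. Attach to each variable a Poisson$((1-\xi)d)$ number of *stubs*. A stub is a factor whose other $k-1$ variables are the roots of independent copies of $\mathbb T$. The cost function $J_\xi$ on $\mathcal X^N$ includes, for each stub, its unnormalized limiting message (3) as a node term.

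Define $\mathbf x^\tau$ by running max-product with the stubs attached. For every $\xi$, the neighborhoods of variables converge to those of $\mathbb T$, and the finite part of $G_\xi$ is a thinning of $G$. Treat a variable as violating the update equations if one of its stubs does not send its limiting message at time $\tau$. The proof of Proposition 2 then applies to each $G_\xi$, with the same $\delta$, $\tau$ and $\epsilon_0$ for all $\xi$.

Let $\chi$ equal $0$ on $[0,2\delta]$, equal $1$ on $[3\delta,\infty)$, and be linear in between. Reward distant configurations by setting

$$\widetilde J(\mathbf x)=J_\xi(\mathbf x)+\tfrac12\epsilon_0N\,\chi\big(d_H(\mathbf x,\mathbf x^\tau)/N\big),\qquad Y_\xi=\max\widetilde J.$$

*The derivative in $\xi$.* The derivative of $\mathbb EY_\xi$ is $\alpha N$ times the expected effect of inserting a factor, minus $dN$ times the expected effect of inserting a stub. An insertion changes $\mathbf x^\tau$ in a number of places with bounded second moment.

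By Proposition 2(b), w.h.p. every configuration at distance between $\delta N$ and $4\delta N$ from $\mathbf x^\tau$ has $\widetilde J\le Y_\xi-\epsilon_0N/2$. Such configurations then play no part in the maximum, before or after the insertion. For all other configurations, the reward is w.h.p. unchanged. The exceptional events contribute $o(1)$ in expectation, by the second moment bound and the Lipschitz property of $\chi$. Up to $o(1)$, an insertion therefore just adds its own term to $\widetilde J$.

Let $e_0=\mathbb E\max[\theta_a+\sum_{j\le k}g_j]$, with the $g_j$ independent of law $\pi$. Apply Definition 2 with $\Omega=\mathcal X^N\times\mathcal X^n$ and $f(\mathbf x,\mathbf z)=\widetilde J(\mathbf x)+\sum_{j\le n}g_j(z_j)$. Let $\nu$ be uniform on the coordinate functions $x_s$, and let $\nu'$ be uniform on the coordinate functions $z_j$. By concavity, the value at $\nu$ lies below the tangent at $\nu'$. Averaging over the $g_j$ and letting $n\to\infty$ gives

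$$\mathbb E\max[\widetilde J+\theta_a]\le k\,\mathbb E\max[\widetilde J+u]-(k-1)(\max\widetilde J+e_0),$$

where $\theta_a$ and $u$ are attached to uniform variables. Integrating over $\xi$, with dominated convergence, we obtain

$$\mathbb EY_1\le\mathbb EY_0-\alpha(k-1)e_0N+o(N).\tag{13}$$

*The endpoint $\xi=0$.* Here the variables are independent, and their normalized node terms have law $\pi$. W.h.p. the maximizer of $J_0$ is within distance $\delta N$ of $\mathbf x^\tau$. A configuration with positive reward thus departs from the maximizer at $\delta N$ or more variables. Since $\pi$ has a density, this loses an amount linear in $N$. After decreasing $\epsilon_0$ if necessary, w.h.p. $Y_0=\max J_0$. Then (13) becomes

$$\mathbb EY_1\le N\Lambda+o(N),\qquad\Lambda=\mathbb E\max\Big[\theta_o+\sum_{a\in\Gamma(o)}u_a\Big]-\alpha(k-1)e_0.\tag{14}$$

*The bound is attained.* Let $\mathbf x^\infty$ be the limiting assignment on $\mathbb T$. By the Mecke formula, the limiting messages $g_1,\dots,g_k$ into a factor at the root are independent with law $\pi$. By consistency, $\mathbf x_a^\infty$ maximizes $\theta_a+\sum_jg_j$. Write $\bar\theta=\mathbb E\theta_a(\mathbf x^\infty_a)$ and $\bar g=\mathbb Eg_1(x_1^\infty)$. Then

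$$e_0=\bar\theta+k\bar g,\qquad\mathbb E\max\Big[\theta_o+\sum_au_a\Big]=\mathbb E\theta_o(x_o^\infty)+d\big(\bar\theta+(k-1)\bar g\big).$$

These expectations are finite, because $g_1(x_1^\infty)\ge-K$ and $\theta_o(x_o^\infty)\ge-K|\Gamma(o)|$. The terms in $\bar g$ cancel in (14), leaving

$$\Lambda=\mathbb E\theta_o(x_o^\infty)+\alpha\bar\theta=\lim_{t\to\infty}\lim_{N\to\infty}N^{-1}\,\mathbb EJ(\mathbf x^t).$$

Since $Y_1\ge\max J\ge J(\mathbf x^t)$, it follows that $\mathbb E[Y_1-\max J]=o(N)$. Every $\mathbf x\notin\mathcal B$ satisfies $J(\mathbf x)\le Y_1-\epsilon_0N/2$, so Markov's inequality gives (12). □

### 5.3 Examples

In these examples $\mathcal X=\{\pm1\}$, the node potentials are written as $\theta_s(x)=\ell_sx/2$, and the initial messages are zero. We identify a message with the difference of its two values.

**Example 2 (Beyond relaxations and correlation decay).** Let $k$ be even, and let $\theta_a$ be the indicator of a parity check with uniform sign. Let $\ell_s$ be a standard Gaussian plus $\pm4\sqrt{d\log d}$, with a uniform sign. Take $d$ large.

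*Assumption 1 holds.* A factor-to-variable message has a symmetric law on $[-1,1]$, and depends only on its inputs clipped to $[-1,1]$. Let $\rho_n$ be the probability that it changes in conventional iteration $n$.

Update the inputs of a variable one at a time, in random order. Its clipped output can change only when the updated input changes and $|\ell_s+S|<2$, where $S$ is the sum of the other inputs. This sum consists of a Poisson$(d)$ number of independent symmetric terms bounded by one. A Chernoff bound gives

$$\rho_{n+1}\le2c\exp\Big(-\frac{(4\sqrt{d\log d}-2)^2}{8d}\Big)\rho_n=d^{-1+o(1)}\rho_n.$$

So Theorem 2 applies.

*Relaxations are far from tight.* A union bound over configurations gives $\max J\le(\alpha/2+O(\sqrt{d\log d}))N$ w.h.p. The standard linear programming relaxation has value at least $(\alpha-o(1))N$, because uniform node marginals are compatible with satisfying every check on distinct variables. The integrality ratio thus approaches two as $d$ grows.

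For $k\ge4$, the same holds for sum-of-squares relaxations up to some degree $\Omega(N)$. At any fixed density, these w.h.p. admit a pseudo-expectation that satisfies all such checks (Grigoriev, 2001; Schoenebeck, 2008). Averaging it with its global sign flip makes the node terms vanish.

*Correlation decay fails.* Call a variable of $\mathbb T$ controllable if boundary values at a given depth can drive its message both above $1$ and below $-1$. Suppose that the variables of one generation are controllable with probability at least $1-1/(10k)$. Each factor above them can then be made to send either of $\pm1$ with probability at least $0.9$. Since $|\ell_s|$ is typically much smaller than $d$, the same probability bound holds one generation higher. By induction, boundary values at any depth control the root with that probability. □

**Example 3 (Repulsiveness cannot be dropped).** Let $k=2$ and $\theta_a=\mathbf 1\{x=x'\}$. Let $\ell_s$ be a standard Gaussian, shifted by $10$ with probability $0.9$ and by $-100$ otherwise. Take $d$ large.

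By induction, from the first iteration on each factor-to-variable message equals $1$ with probability at least $0.85$. The argument of Example 2 then gives $\rho_{n+1}\le de^{-\Omega(d)}\rho_n$, so Assumption 1 holds. The limiting assignment is $+1$ on all but a fraction $e^{-\Omega(d)}$ of the variables. Since $\mathbb E\ell_s=-1$, the constant configuration $-1$ is better by an amount linear in $N$. Thus the second alternative in Corollary 1(a) does occur. □

**Example 4 (The exceptional set cannot be dropped).** Take $k=2$ in Example 2. With probability bounded away from zero, $G$ has a component that is an unsatisfiable triangle with all $|\ell_s|<1/10$.

No fixed point on this triangle has unique maximizers. Such a fixed point would lift to the six-cycle that covers the triangle, where its assignment would be optimal by Lemma 2(b). But the lifted assignment violates at least two checks, and the six-cycle is satisfiable.

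In this model, max-product therefore fails to return an assignment with probability bounded away from zero, while it returns a wrong one with vanishing probability. □

## 6 Discussion

Tree consistency certifies a max-product assignment against changes that contain at most one cycle per component. We have shown that on sparse random graphs, once the algorithm settles geometrically, these are the only nearby competitors that need attention. For repulsive interactions there are no distant competitors either. In this setting, failure to return an answer is provably the dominant kind of error, in line with the remark of Wainwright et al. (2002) on decoding.

Several questions remain open. Our proofs need strict stability, and they say nothing about $\lambda(\pi)=1$ or about runs that converge without satisfying Assumption 1. We have used Poisson degrees, bounded interactions and node potentials of full support, so regular graphs and hard constraints require further work. Finally, the algorithm of Theorem 2 finds the optimum without certifying it. Example 2 shows that the usual relaxations cannot supply a certificate, and it would be interesting to know whether any efficient method can.

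## A Proof of Lemma 1

Part (a) is a Poisson tail bound.

For (b), neighborhood sizes have bounded second moments. The average is therefore uniformly integrable, and its mean converges to the value on $\mathbb T$.

Among instances satisfying (a), inserting or deleting one factor, or changing one node potential, changes the sum by at most a power of $\log N$. Any two such instances are joined by deletions followed by insertions without violating (a), so the sum is Lipschitz on this set. Extend it to all instances with the same Lipschitz constant. W.o.p. the number of factors is within $N^{2/3}$ of $\alpha N$. Given that number, the bounded differences inequality shows that w.o.p. the extension is within $N^{3/4}$ of a deterministic value. Uniform integrability identifies this value up to $o(N)$.

For (c), use (b) to choose $\Delta\ge k$ so that at most $\eta N/2$ nodes and edges lie within distance $r$ of a node of degree above $\Delta$. Each node of the given set has at most $C\Delta^{r+1}$ other nodes and edges within distance $r$. Now take $\eta'$ small.

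For (d), we may ignore isolated nodes. The expected number of subgraphs with $n$ variables, $j$ factors and $e\ge\max(n,j)$ edges is at most

$$\binom Nn\frac{(2^k\alpha N)^j}{j!}\Big(\frac nN\Big)^e\le C^e\Big(\frac eN\Big)^{e-n-j}.$$

For a violating subgraph, $e\ge\sqrt N$ and the right side is at most $(C(\eta')^\eta)^e$. Choose $\eta'$ small and sum over $n$, $j$ and $e$. □

## B Proof of Proposition 1

Put $a_n=c^nq_n$ and $a_0=1$.

### B.1 Convergence implies stability

Each variable $v$ in generation $n$ of $\mathbb T$ determines a chain from $o$ to $v$, with the limiting side messages. Let $Z_n$ count the $v$ for which this chain is not separable. By the Mecke formula, $\mathbb EZ_n=a_n$.

Consider two such paths whose last common variable is in generation $j$. The common subchain down to generation $j$ is not separable, and neither are the two subchains from generation $j+1$ to generation $n$. These three events are independent. Therefore

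$$\mathbb EZ_n^2\le a_n+C\sum_{j<n}a_j\,a_{n-j-1}^2.$$

Suppose that $\lambda=\lambda(\pi)\ge1$. Submultiplicativity gives $\lambda^n\le a_n\le\lambda^ne^{o(n)}$, so $\mathbb EZ_n^2\le e^{o(n)}a_n^2$.

Fix $v$ with a non-separable chain, and condition on everything outside its subtree. For $n\ge3$, this determines $T_o^n$. Let $g$ be the limiting message from $v$, which has law $\pi$. With $f_n=0$ in the chain, we have

$$T_o^\infty(x)=\max_y[W(x,y)+g(y)].$$

There are two columns $W(\cdot,y)$ and $W(\cdot,y')$ that do not differ by a constant. If $g(y)$ exceeds the other values of $g$ by more than $K$, then $T_o^\infty=W(\cdot,y)$, and likewise for $y'$. Each of these events has probability at least a constant $c_0>0$. On at least one of them, $T_o^\infty\ne T_o^n$. Summing over $v$ and using the Cauchy–Schwarz inequality gives

$$c_0a_n\le\mathbb E\big[Z_n\mathbf 1\{T_o^\infty\ne T_o^n\}\big]\le(p_n\,\mathbb EZ_n^2)^{1/2}.$$

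Hence $p_n\ge e^{-o(n)}$, which contradicts Assumption 1.

### B.2 Stability implies convergence

With initial messages distributed as in (3), each variable-to-parent message has law $\pi$ at all times. The quantities $T_o^{2n}$ and $T_o^{2n+2}$ are the same function of the messages sent by generation $n$, at times $0$ and $2$ respectively. These pairs of messages are independent across that generation, and independent of the tree above it.

Switch the messages from their first values to their second values one at a time, in random order. When $v$ is switched, all other inputs are independent with law $\pi$, so the path to $v$ is a $\pi$-chain. The root can change only if this chain is not separable. Thus $\mathbb P(T_o^{2n+2}\ne T_o^{2n})\le a_n$, which decays geometrically. Since $T_o^{2n+1}=T_o^{2n+2}$, Assumption 1 follows. □

## C Proof of Lemma 3

(a) Let $I$ be the sum of the terms of $Q$ that involve only interior positions. An endpoint-optimal configuration satisfies $I\ge\max I-2K$. Replace its endpoints by maximizers of $f_0$ and $f_n$. The result is within $4K$ of $\max Q$. Doing this to both configurations gives $\mu(Q)\le8K+2$.

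(b) If the chain is not separable, then $W(x,y)+W(x',y')>W(x,y')+W(x',y)$ for some states. The two optimizers on the left cannot agree at any position, since exchanging their tails there would contradict the inequality. By (a), the chain is soft.

(c) Choose $n_1$ with $c^{n_1}q_{n_1}<1$. A *piece* consists of $j$ consecutive segments of $n_1$ factors each. Put $n_2=jn_1$. The probability that fewer than two segments are separable is at most $jq_{n_1}^{j-1}$, which is below $c^{-n_2}/4$ for large $j$.

For a piece, let $\kappa$ be the minimum of

$$[W(z_0,z_{n_2})-Q(\mathbf z)]+[W(z'_0,z'_{n_2})-Q(\mathbf z')]$$

over pairs of configurations that differ at every interior position.

Suppose that two segments are separable, and let $i$ be the right end of the first. The subchains on both sides of $i$ are separable. Every endpoint-optimal configuration therefore maximizes the same function $f_i+g$ at position $i$, where $g$ does not involve $f_i$. The choice of $i$ does not involve $f_i$ either, and $f_i$ has a density. So the maximizer is almost surely unique, and $\kappa>0$. We can thus choose $\epsilon\in(0,1]$ with $\mathbb P(\kappa<\epsilon)\le c^{-n_2}/4$.

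A chain with $n$ factors contains $h=\lfloor n/n_2\rfloor$ consecutive pieces. Their values of $\kappa$ are independent, since $\kappa$ does not involve the endpoint functions. For any pair of configurations, a piece with $\kappa\ge\epsilon$ contributes either an interior agreement or a shortfall of at least $\epsilon$. The shortfalls add, because the interiors of different pieces can be optimized simultaneously.

A soft chain therefore has at most $(8K+2)/\epsilon$ such pieces. The probability of this is at most

$$2^h\big(c^{-n_2}/4\big)^{h-(8K+2)/\epsilon}=o(c^{-n}).\qquad\square$$
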